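# Solving the Linear Part of a Nonlinear System by Projected Updates: How Many Secant Equations Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay and Schnabel showed that Broyden's method with projected updates, if it discards no secant equation, solves the linear equations of a partly linear $n\times n$ system within $n+1$ steps. We determine what happens when old secant equations are discarded. Suppose that $m$ equations are linear and independent, that $d=n-m$, and that the method takes unit steps in exact arithmetic and keeps the latest $t$ secant equations. If $t>d$, every iterate with index at least

$$m+(d+1)\left\lceil \frac{m}{t-d}\right\rceil$$

satisfies the linear equations. For analytic systems whose other $d$ equations satisfy an explicit nonlinearity condition, and for almost every starting point and matrix, this index is exact when $t>d$, while no iterate ever satisfies the linear equations when $t\le d$. We obtain the corresponding index for every restart rule. We also give a row-by-row safeguard which, near a nonsingular zero with Lipschitz Jacobian, combines Q-superlinear convergence with exact solution of the linear equations whenever $t>d$.

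## Contents

1. Introduction
2. The Methods
3. Behavior on Partly Linear Problems
4. Exactness for Almost All Starting Data
5. A Safeguard that Preserves Finite Termination
6. Summary and Conclusions
7. References

## 1. Introduction

We consider the problem of finding a zero of

$$F(x)=\begin{bmatrix}F_1(x)\\ F_2(x)\end{bmatrix},\qquad F_1(x)=Ax+b\in\mathbb R^m,\qquad F_2(x)\in\mathbb R^d, \tag{1.1}$$

from values of $F$ alone. Here $x$ lies in a nonempty open convex set $\Omega\subseteq\mathbb R^n$, $n=m+d$, and $A$ has rank $m\ge1$. The solver is told neither $A$ nor which equations are linear.

A quasi-Newton method takes steps $s_i=x_{i+1}-x_i=-B_i^{-1}F(x_i)$. In the method of Broyden [1965], $B_{i+1}$ satisfies the secant equation $B_{i+1}s_i=y_i$, where $y_i=F(x_{i+1})-F(x_i)$. The projected update of Gay and Schnabel [1977] preserves earlier secant equations too. Their Theorem 3.4 shows that if all of them are preserved and the matrices stay nonsingular, then $F_1(x_i)=0$ for some $i\le n+1$, whatever $F_2$ may be.

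The algorithm for which they prove local convergence does not preserve all of them. It restarts when the steps become nearly dependent. They also suggest restarting periodically, or keeping a moving window of recent steps. This leads to our question: how many secant equations must be kept for the linear equations to be solved exactly, and how long does it then take?

For wholly linear systems, Gay [1979] showed that one secant equation suffices, since Broyden's method terminates within $2n$ steps. O'Leary [1995] explained this by showing that the residuals lie in nested subspaces of decreasing dimension. Nested subspaces also give the bound of $n+n/s$ matrix-vector products for the linear solver IDR($s$) [Sonneveld & van Gijzen, 2008]. Our upper bound adapts this idea, and we make no claim for its case $d=0$.

For partly linear systems, Mannel [2021a, 2021b] assumed that the first $m$ rows of $B_0$ already equal $A$. He showed that Broyden's method then reduces to a $d$-dimensional iteration and converges $2d$-step Q-quadratically. His experiments indicate that this rate is lost without the exact initialization. Other work on projected updates treats their order of convergence [Martínez, 1978] and their stabilization and globalization [Burdakov, 1983; Burdakov & Kamandi, 2018]. We know of no earlier answer to our question when $d>0$.

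The answer is that the number of secant equations must exceed the number of *nonlinear* equations. With a window of $t>d$ secant equations, the linear equations hold from iterate

$$N(t)=m+(d+1)\left\lceil \frac{m}{t-d}\right\rceil \tag{1.2}$$

onward, for as long as the iteration is defined. For $t=n$ this is Gay and Schnabel's $n+1$. For $d=0$ and $t=1$ it is Gay's $2n$. A window of $2d+1$ already gives $N(t)\le 2n-d$, however large $n$ is.

Our main result is the converse. Fix any real analytic $F$ on $\mathbb R^n$ such that no nontrivial combination of the components of $F_2$ is affine on $\{F_1=0\}$. For almost every $(x_0,B_0)$, no equation is satisfied before iterate $N(t)$, at which all $m$ linear equations become satisfied together. If $t\le d$, then for almost every $(x_0,B_0)$ no equation is ever satisfied. For this last statement it is enough that no such combination be affine on the whole space.

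Section 2 describes the methods and attaches an integer to each rule for discarding old secant equations. Section 3 shows that this integer is an upper bound, and Section 4 shows that it is almost always attained under the conditions just stated. One consequence is that Gay and Schnabel's restart test destroys the $n+1$ step property on a set of positive measure. Section 5 gives a different safeguard that preserves this property locally, and Section 6 summarizes.

Throughout, arithmetic is exact and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $[u_1,\dots,u_k]$ for a linear span and $f_1,\dots,f_n$ for the components of $F$. "Null" and "almost every" refer to Lebesgue measure, taken in coordinate charts when the space is a manifold.

## 2. The Methods

One algorithm covers restarts and moving windows. The index $\ell_i$ marks the oldest secant equation kept at iteration $i$.

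**Algorithm A**

Let $x_0\in\Omega$ and $B_0\in\mathbb R^{n\times n}$ be given, and set $\ell_{-1}=0$. For $i=0,1,2,\dots$:

1. Set $s_i=-B_i^{-1}F(x_i)$ and $x_{i+1}=x_i+s_i$.
2. Choose an integer $\ell_i$ with $\ell_{i-1}\le\ell_i\le i$.
3. Let $\hat s_i$ be the component of $s_i$ orthogonal to $[s_{\ell_i},\dots,s_{i-1}]$.
4. Set $v_i=\hat s_i/\|\hat s_i\|^2$ and $B_{i+1}=B_i+F(x_{i+1})v_i^T$.

The run ends if $B_i$ is singular, $x_{i+1}\notin\Omega$, or $\hat s_i=0$.

Since $F(x_{i+1})=y_i-B_is_i$, step 4 is the projected update. We call $(\ell_i)$ the *schedule*. It may be chosen adaptively. Broyden's method has $\ell_i=i$. The *window of length $t$*, where $1\le t\le n$, has $\ell_i=\max\{0,i-t+1\}$.

A *restart schedule* has $\ell_i\in\{\ell_{i-1},i\}$, and a restart is an index $i\ge1$ with $\ell_i=i$. Algorithm II of Gay and Schnabel, with unit steps and no stopping tolerance, is of this kind. It restarts when the component of $s_i$ orthogonal to $[s_{\ell_{i-1}},\dots,s_{i-1}]$ has length at most $\|s_i\|/\tau$, for a fixed $\tau>1$.

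Let $p_i=i-\ell_i+1$. We have $v_i^Ts_i=1$ and $v_i^Ts_j=0$ for $\ell_i\le j<i$. By induction, whenever $B_{i+1}$ exists, the $p_i$ steps $s_{\ell_i},\dots,s_i$ are linearly independent and

$$B_{i+1}s_j=y_j,\qquad \ell_i\le j\le i. \tag{2.1}$$

Let $C_i$ consist of the first $m$ rows of $B_i$, and put $M_i=A-C_i$ and $r_i=F_1(x_i)$. From $C_is_i=-r_i$ we obtain

$$As_i=r_{i+1}-r_i,\qquad r_{i+1}=M_is_i,\qquad M_{i+1}=M_i(I-s_iv_i^T). \tag{2.2}$$

By (2.1), $M_{i+1}$ annihilates $s_{\ell_i},\dots,s_i$.

To each schedule we attach the integers

$$g_0=g_1=m,\qquad g_{i+2}=\min\{g_{i+1},\ g_{\ell_i}+d-p_i\}. \tag{2.3}$$

The *index* $N$ of the schedule is the least $j$ with $g_j=0$, or $\infty$ if there is none. Besides the schedule, it depends only on $m$ and $d$. Since $g_k$ involves only $\ell_0,\dots,\ell_{k-2}$, the schedule of a finite run may be extended arbitrarily.

**Lemma 2.1** For every schedule, $g_j-1\le g_{j+1}\le g_j$ for all $j$, and

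$$g_{k+1}\le g_j+d-(k-j),\qquad \ell_{k-1}\le j\le k. \tag{2.4}$$

**Proof:** Clearly $g_j$ is nonincreasing. With $h_j=g_j+j$, (2.3) becomes

$$h_0=m,\qquad h_1=m+1,\qquad h_{i+2}=\min\{h_{i+1}+1,\ h_{\ell_i}+d+1\}. \tag{2.5}$$

Thus $h_{i+1}\le h_{\ell_{i-1}}+d+1$ for all $i\ge0$. If $h_0\le\dots\le h_{i+1}$, it follows that both terms of the minimum are at least $h_{i+1}$. Hence $h_j$ is nondecreasing, which is the inequality $g_{j+1}\ge g_j-1$. It also follows that $h_{k+1}\le h_j+d+1$ for $j\ge\ell_{k-1}$, which is (2.4). ∎

**Lemma 2.2**

(a) If $p_i\le d$ for all $i$, then $g_j=m$ for all $j$, and $N=\infty$.

(b) The window of length $t>d$ has index $N(t)$, given by (1.2).

(c) Every schedule has $N\ge n+1$, with equality if and only if $\ell_{n-1}=0$.

(d) If a restart schedule has at most $\nu$ restarts among the indices $i<n+\nu(d+1)$, then $N\le n+1+\nu(d+1)$.

**Proof:** Part (a) follows from (2.3) by induction.

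For (b), recurrence (2.5) reads $h_j=\min\{h_{j-1}+1,\ h_{\max\{0,j-t-1\}}+d+1\}$. Its solution is

$$h_{a(t+1)+c}=m+a(d+1)+\min\{c,d+1\},\qquad a\ge0,\quad 0\le c\le t+1.$$

This is immediate for $j\le t+1$. For larger $j$, the displayed sequence equals the second term of the minimum and increases by at most one per step. Therefore

$$g_{a(t+1)+c}=m-a(t-d)-\max\{0,c-d-1\}.$$

With $\kappa=\lceil m/(t-d)\rceil$, the first zero has $a=\kappa-1$ and $c=d+1+m-(\kappa-1)(t-d)$. Its position is $m+\kappa(d+1)$.

For (c), induction gives $h_j\ge m+\min\{j,d+1\}$, so $h_j=j$ requires $j\ge n+1$. If $\ell_{n-1}=0$, then $g_{n+1}\le m+d-n=0$. Conversely, if $N=n+1$, then $g_{n+1}<g_n$, so $n+1=h_{n+1}=h_{\ell_{n-1}}+d+1$. This gives $h_{\ell_{n-1}}=m$ and hence $\ell_{n-1}=0$.

For (d), use $h_{i+2}\le h_{\ell_i}+d+1$. If $\ell_i=j>0$, continue with $h_j\le h_{j+1}\le h_{\ell_{j-1}}+d+1$, and so on back through the restarts. For $k=n+1+\nu(d+1)$ this gives $h_k\le m+(\nu+1)(d+1)=k$, so $g_k\le0$. ∎

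## 3. Behavior on Partly Linear Problems

Theorem 3.1 shows that the linear residuals from $r_j$ onward span at most $g_j$ dimensions. It needs no assumption on $F_2$.

The role of $d$ is easy to see. If the residuals lie in a space of dimension $g$, then the steps lie in a space of dimension $g+d$. Once the error matrix annihilates $p$ independent steps in that space, it can produce residuals in only $g+d-p$ dimensions. This is progress when $p>d$.

For a subspace $G_j\subseteq\mathbb R^m$ we always write

$$U_j=\{s\in\mathbb R^n: As\in G_j\}.$$

Since $A$ has rank $m$, we have $\dim U_j=\dim G_j+d$.

**Theorem 3.1** Suppose Algorithm A, applied to (1.1), produces $x_0,\dots,x_k\in\Omega$ and $B_0,\dots,B_k$. Then there are subspaces

$$\mathbb R^m=G_0=G_1\supseteq G_2\supseteq\dots\supseteq G_{k+1},\qquad \dim G_j=g_j, \tag{3.1}$$

such that

$$r_q\in G_j\quad\text{for } j\le q\le k+1,\text{ provided } x_q\text{ exists}, \tag{3.2a}$$

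$$M_qU_{\ell_i}\subseteq G_{i+2}\quad\text{for } 0\le i<q\le k. \tag{3.2b}$$

**Proof:** Suppose $0\le i<k$ and $G_0,\dots,G_{i+1}$ have been constructed with the properties that concern them. Put $\ell=\ell_i$.

By (2.2) and (3.2a), $s_q\in U_\ell$ for $\ell\le q\le k$ whenever $s_q$ exists. For $u\in U_\ell$ and $\ell\le q<k$ we have $M_{q+1}u=M_q\big(u-(v_q^Tu)s_q\big)$. Hence

$$M_{q+1}U_\ell\subseteq M_qU_\ell,\qquad \ell\le q<k. \tag{3.3}$$

Let $R=M_{i+1}U_\ell$. Because $M_{i+1}$ annihilates $p_i$ independent vectors of $U_\ell$, we have $\dim R\le g_\ell+d-p_i$. Also $R\subseteq G_{i+1}$. This is trivial for $i=0$, and for $i\ge1$ it follows from $U_\ell\subseteq U_{\ell_{i-1}}$ and (3.2b).

Thus $\dim R\le g_{i+2}\le g_{i+1}$, and we may choose $G_{i+2}$ of dimension $g_{i+2}$ with $R\subseteq G_{i+2}\subseteq G_{i+1}$. For $i+1\le q\le k$, (3.3) gives $M_qU_\ell\subseteq G_{i+2}$. In particular $r_{q+1}=M_qs_q\in G_{i+2}$. This completes the induction. ∎

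**Corollary 3.2** Every iterate $x_k$ of Algorithm A with $k\ge N$ satisfies $F_1(x_k)=0$.

**Proof:** Apply Theorem 3.1 to the run through $B_{k-1}$. Then $r_k\in G_N=\{0\}$. ∎

The linear equations need not be visible among the components of $F$. Replacing $(F,B_0)$ by $(PF,PB_0)$, with $P$ nonsingular, does not change the iterates of Algorithm A. So if $F'$ is nonsingular somewhere, we may take $m$ to be the dimension of

$$\{w\in\mathbb R^n: w^TF\text{ is affine on }\Omega\}, \tag{3.4}$$

provided this space is nonzero.

## 4. Exactness for Almost All Starting Data

We now show that Corollary 3.2 describes what almost every run does. Some condition must say that the last $d$ equations really are nonlinear. We use two.

**(H0)** $F$ is real analytic on $\Omega$, and no $w^TF_2$ with $w\ne0$ is affine on $\Omega$.

**(H1)** $F$ is real analytic on $\Omega$, the set $\{x\in\Omega:F_1(x)=0\}$ is nonempty, and no $w^TF_2$ with $w\neq0$ is affine on this set.

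For analytic $F$, (H0) holds automatically when $m$ is chosen as in (3.4). Condition (H1) says that no new linear equation appears when the linear ones are eliminated.

**Theorem 4.1** Assume (H1) and allow all schedules, or assume (H0) and allow only schedules with $p_i\le d$ for all $i$. There is a null set $Z\subset\Omega\times\mathbb R^{n\times n}$ such that the following hold for every $(x_0,B_0)\notin Z$ and every allowed schedule, with $N$ its index.

(a) Unless an iterate leaves $\Omega$ first, Algorithm A produces $x_k$ and a nonsingular $B_k$ for every $k<N$, and hence produces $x_N$ if $N<\infty$.

(b) No component of $F$ vanishes at any iterate $x_k\in\Omega$ with $k<N$.

One set $Z$ serves for all schedules, so the theorem covers adaptive restart tests.

For the proof we form a manifold of all configurations compatible with Theorem 3.1. Lemma 4.2 shows that almost all of them are nondegenerate. Lemma 4.3 shows that almost no run enters a given null set of configurations.

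Fix an allowed schedule. Under (H1), let $\Omega_*=\{x\in\Omega:F_1(x)=0\}$. In the (H0) case, let $\Omega_*=\Omega$, and recall that then every $g_j$ equals $m$. Given a flag of subspaces (3.1), define

$$\Omega_j=\{x\in\Omega:F_1(x)\in G_j\},\qquad Y_j=G_j\times\mathbb R^d.$$

In both cases $\Omega_j\supseteq\Omega_*$. The set $\Omega_j$ is convex and relatively open in a translate of $U_j$, and $F(\Omega_j)\subseteq Y_j$. For $w=(w_1,w_2)\in\mathbb R^m\times\mathbb R^d$,

$$w^TF\text{ constant on }\Omega_j\quad\Longrightarrow\quad w_2=0\text{ and }w_1\perp G_j. \tag{4.1}$$

Indeed, $w_2^TF_2$ is then affine on $\Omega_*$, so $w_2=0$, and $F_1(\Omega_j)$ is a nonempty open subset of $G_j$. In particular, $F(\Omega_j)$ lies in no proper affine subspace of $Y_j$.

For $k<N$ and $\ell_{k-1}\le\ell\le k$, let $X(k,\ell)$ be the set of *states* consisting of:

- a flag $G_0,\dots,G_{k+1}$ as in (3.1);
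- affinely independent points $x_j\in\Omega_j$, for $\ell\le j\le k$;
- a matrix $B\in\mathbb R^{n\times n}$ such that, with $M$ equal to $A$ minus the first $m$ rows of $B$,

$$B(x_j-x_k)=F(x_j)-F(x_k),\qquad \ell\le j<k, \tag{4.2a}$$

$$MU_{\ell_i}\subseteq G_{i+2},\qquad 0\le i<k. \tag{4.2b}$$

A state need not come from a run.

To describe $X(k,\ell)$, fix the flag and the points, and call $B$ *admissible* if it satisfies (4.2). Let $S$ be the span of the differences of the points. It has dimension $k-\ell$. Choose a basis of $\mathbb R^n$ adapted to the chain

$$S\subseteq U_\ell\subseteq U_{\ell-1}\subseteq\dots\subseteq U_0=\mathbb R^n.$$

Condition (4.2a) prescribes $B$ on $S$ and gives $MS=0$, which is consistent with (4.2b). The images $Bu$ of the remaining basis vectors can be chosen independently. Each ranges over a translate of $Y_{i+2}$, where $i<k$ is largest with $u\in U_{\ell_i}$; if $k=0$, it ranges over $\mathbb R^n=Y_1$. In particular, for the $g_\ell+d-(k-\ell)$ basis vectors in $U_\ell$ outside $S$, it ranges over a translate of $Y_{k+1}$.

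The admissible matrices therefore form an affine space whose dimension does not depend on the flag or the points. Adapted bases can locally be chosen to vary smoothly, so $X(k,\ell)$ is a smooth manifold. By Fubini's theorem, we may check that a closed subset is null by choosing first the flag, then the points, and then the matrix. We shall also use the following consequence of (4.2):

$$B\text{ admissible},\quad \Delta S=0,\quad \operatorname{range}\Delta\subseteq Y_{k+1}\quad\Longrightarrow\quad B+\Delta\text{ admissible}. \tag{4.3}$$

**Lemma 4.2** Almost every state in $X(k,\ell)$ has the following properties.

(a) No component of $F(x_k)$ is zero.

(b) $B$ is nonsingular. If $g_{k+1}>0$, then $x_k-B^{-1}F(x_k)$ lies outside the affine hull of $x_\ell,\dots,x_k$.

(c) $(F'(x_\ell)-B)U_\ell=Y_{k+1}$.

**Proof:** A real analytic function on a connected open set is either identically zero or nonzero almost everywhere. Hence, for a fixed flag, a lower bound on the rank of an analytic matrix function holds for almost every tuple in $\Omega_\ell\times\dots\times\Omega_k$ if it holds for one. The same is true on the affine space of admissible matrices.

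(a) Let $w=(w_1,w_2)$ be a coordinate vector. If $w_2\ne0$, then $w^TF$ is not identically zero on $\Omega_k$, by (4.1). If $w_2=0$, the same holds unless $G_k\perp w_1$. Since $g_k\ge1$, this excludes only a null set of flags.

(b) By (2.4), $\dim Y_j\ge g_{k+1}+k-j$ for $\ell\le j\le k$. Choose points in the order $x_k,x_{k-1},\dots,x_\ell$. When $x_j$ is to be chosen, the $k-j$ values of $F$ already obtained have an affine hull of dimension less than $\dim Y_j$. By (4.1), we can take $F(x_j)$ outside that hull. If $g_{k+1}>0$, we can even take it outside their linear span.

Thus for almost all tuples, the values $F(x_\ell),\dots,F(x_k)$ are affinely independent, and they are linearly independent if $g_{k+1}>0$. Fix such a tuple of affinely independent points. By (4.2a), every admissible $B$ is injective on $S$.

We claim that the null space of an admissible $B$ lies in $U_{k+1}$. If $Bu=0$, then $Au=Mu$. Certainly $u\in U_1$. If $u\in U_{i+1}$ with $i<k$, then $u\in U_{\ell_i}$, so (4.2b) gives $Au\in G_{i+2}$, that is, $u\in U_{i+2}$. This proves the claim.

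Next, $B$ maps $U_{k+1}$ into $Y_{k+1}$, and these spaces have the same dimension. By (4.3), we may prescribe $B$ arbitrarily, with values in $Y_{k+1}$, on a complement of $S\cap U_{k+1}$ in $U_{k+1}$. Since $B$ is injective on $S$, we can make it injective on $U_{k+1}$. So one admissible $B$ is nonsingular, and hence almost all are.

Finally, the affine map

$$L(x)=F(x_k)+B(x-x_k) \tag{4.4}$$

takes the affine hull of the points onto the affine hull of their values. If the values are linearly independent, the latter hull does not contain $0$. The zero of $L$ then lies outside the former.

(c) Put $p=k-\ell$ and $T=F'(x_\ell)-B$. The first $m$ rows of $T$ form $M$, so $TU_\ell\subseteq Y_{k+1}$. By (4.2a),

$$T(x_j-x_\ell)=-\begin{bmatrix}0\\ \rho(x_j)\end{bmatrix},\qquad \rho(x)=F_2(x)-F_2(x_\ell)-F_2'(x_\ell)(x-x_\ell).$$

If $x_\ell\in\Omega_*$, the vectors $\rho(x)$ with $x\in\Omega_*$ span $\mathbb R^d$, since otherwise some $w^TF_2$ with $w\ne0$ would be affine on $\Omega_*$. So $\rho(x_{\ell+1}),\dots,\rho(x_k)$ have rank $\min\{p,d\}$ for one tuple, and hence for almost all tuples.

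For such a tuple, $\dim TS=\min\{p,d\}$. By (4.3), $T$ can be prescribed arbitrarily, with values in $Y_{k+1}$, on a complement of $S$ in $U_\ell$. It can therefore be made onto if

$$\min\{p,d\}+(g_\ell+d-p)\ge g_{k+1}+d.$$

For $p\le d$ this says $g_\ell\ge g_{k+1}$, and for $p>d$ it is (2.4). Hence (c) holds for almost every admissible $B$. ∎

Say that $(x_0,B_0)$ *reaches* a set $\mathcal E\subseteq X(k,\ell)$ if its run, with the fixed schedule, produces $x_0,\dots,x_k\in\Omega$ and $B_k$, and some flag satisfying (3.1) and (3.2) forms with $x_\ell,\dots,x_k$ and $B_k$ a state in $\mathcal E$. By (2.1) and Theorem 3.1, every run that gets this far reaches $X(k,\ell)$.

**Lemma 4.3** If $\mathcal E\subseteq X(k,\ell)$ is null, then the set of $(x_0,B_0)$ that reach $\mathcal E$ is null.

**Proof:** We use induction on $k+\ell$. The manifold $X(0,0)$ is $\Omega\times\mathbb R^{n\times n}$, so the assertion holds there. Every other pair $(k,\ell)$ is obtained by a sequence of the following two moves.

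*Discarding a point: from $X(k,\ell)$ to $X(k,\ell+1)$, where $\ell<k$.* Let $\pi:X(k,\ell)\to X(k,\ell+1)$ omit $x_\ell$. We show that $\pi$ is a submersion at each state $\sigma$ with property (c) of Lemma 4.2.

For a state $\sigma'$ near $\pi(\sigma)$, define $\Omega_\ell$, $Y_{k+1}$ and the map $L$ of (4.4) from $\sigma'$. For $x\in\Omega_\ell$, the first $m$ components of $F(x)-L(x)$ form the vector $M(x-x_k)\in G_{k+1}$. So $F-L$ maps $\Omega_\ell$ into $Y_{k+1}$. Choose coordinates on these two spaces that vary smoothly with $\sigma'$.

At $\sigma'=\pi(\sigma)$, the map $F-L$ vanishes at $x_\ell$, and by (c) its derivative there is onto. The implicit function theorem gives a solution $x_\ell(\sigma')$ of $F(x)=L(x)$ that is smooth in $\sigma'$ and extends the given one. Adjoining it to $\sigma'$ defines a smooth local right inverse of $\pi$ through $\sigma$. Hence $\pi$ is a submersion at $\sigma$.

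Thus $\pi$ is a submersion off a closed null set, and $\pi^{-1}(\mathcal E)$ is null whenever $\mathcal E\subseteq X(k,\ell+1)$ is null. Data that reach $\mathcal E$ also reach $\pi^{-1}(\mathcal E)$, so the induction hypothesis applies.

*Taking a step: from $X(k,\ell)$ to $X(k+1,\ell)$, where $\ell=\ell_k$ and $k+1<N$.* Here we run the update backward. Given a state of $X(k+1,\ell)$ with matrix $B^+$, let $\hat s$ be the component of $x_{k+1}-x_k$ orthogonal to the differences of $x_\ell,\dots,x_k$. It is nonzero by affine independence. Omit $G_{k+2}$ and $x_{k+1}$, and put

$$B=B^+-F(x_{k+1})\,\hat s^T/\|\hat s\|^2.$$

This matrix satisfies (4.2a) by the choice of $\hat s$. It satisfies (4.2b) because $F_1(x_{k+1})\in G_{k+1}\subseteq G_{i+2}$ for $i<k$. We have therefore defined a smooth map $\Psi:X(k+1,\ell)\to X(k,\ell)$. Data that reach $\mathcal E\subseteq X(k+1,\ell)$ also reach $\Psi(\mathcal E)$.

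A smooth map between manifolds of equal dimension takes null sets to null sets, so it remains to compare dimensions. Let $c=g_\ell+d-p_k$. In passing from $X(k,\ell)$ to $X(k+1,\ell)$:

- the subspace $G_{k+2}\subseteq G_{k+1}$ adds $g_{k+2}(g_{k+1}-g_{k+2})$ parameters;
- the point $x_{k+1}$ adds $g_{k+1}+d$ parameters;
- the number of parameters in the matrix on $U_\ell$ changes from $(c+1)(g_{k+1}+d)$ to $c(g_{k+2}+d)$;
- the number of parameters on the basis vectors outside $U_\ell$ is unchanged.

The net change is $(g_{k+1}-g_{k+2})(g_{k+2}-c)$. This is zero, because (2.3) says that $g_{k+2}=\min\{g_{k+1},c\}$. ∎

**Proof of Theorem 4.1:** For each $k$ and each initial segment $\ell_0,\dots,\ell_{k-1}$ of an allowed schedule with $g_k>0$, take the data that reach the exceptional set of Lemma 4.2 in $X(k,\ell_{k-1})$. Let $Z$ be the union of these countably many sets. It is null by Lemma 4.3.

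Let $(x_0,B_0)\notin Z$, and suppose the run has produced $x_k\in\Omega$ and $B_k$ with $k<N$. By Theorem 3.1 it has a state in $X(k,\ell_{k-1})$, and this state has properties (a) and (b) of Lemma 4.2. So no component of $F(x_k)$ vanishes, $B_k$ is nonsingular, and $x_{k+1}$ exists.

If $k+1<N$, then also $s_k\notin[s_{\ell_{k-1}},\dots,s_{k-1}]$. Hence $\hat s_k\ne0$ for every choice of $\ell_k$, and $B_{k+1}$ exists provided $x_{k+1}\in\Omega$. Induction on $k$ finishes the proof. ∎

**Corollary 4.4** Let $\Omega=\mathbb R^n$. The following hold for almost every $(x_0,B_0)$.

(a) Under (H0), with a window of length $t\le d$, the run is infinite and no iterate satisfies any of the equations. If $d\ge1$, this applies to Broyden's method.

(b) Under (H1), with a window of length $t>d$, the first iterate that satisfies any equation is $x_{N(t)}$, and it satisfies all the linear equations.

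(c) Under (H1), Algorithm II of Gay and Schnabel finds a zero of $F_1$ within $n+1$ unit steps if and only if it does not restart at any of the indices $1,\dots,n-1$.

**Proof:** Combine Lemma 2.2, Corollary 3.2 and Theorem 4.1. ∎

**Example 4.5** The first test problem of Gay and Schnabel is Brown's almost linear system in five variables:

$$f_j(x)=x^j+\sum_{l=1}^5x^l-6\quad(1\le j\le4),\qquad f_5(x)=\prod_{l=1}^5x^l-1.$$

Here $m=4$ and $d=1$. The linear equations define the line $(\alpha,\alpha,\alpha,\alpha,6-5\alpha)$, on which $f_5=\alpha^4(6-5\alpha)-1$. So (H1) holds. For almost all starting data, the first iterate on this line has the following index.

| Window length $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| First index | never | 12 | 8 | 8 | 6 |

**Example 4.6** Early restarts occur arbitrarily near a solution. Let $n\ge2$ and $\Omega=\mathbb R^n$, assume (H1), and let $F(x^*)=0$ with $J=F'(x^*)$ nonsingular. Take $B_0=(1+\eta)J$ and $x_0=x^*+\varepsilon u$, where $\eta>0$ and $\|u\|=1$. As $\varepsilon\to0$,

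$$\frac{s_0}{\varepsilon}\to-\frac{u}{1+\eta},\qquad B_1\to J\big((1+\eta)I-\eta uu^T\big),\qquad \frac{s_1}{\varepsilon}\to-\frac{\eta u}{1+\eta}.$$

The first two steps become parallel. So for any $\tau$ and small enough $\varepsilon$, Algorithm II restarts at $i=1$ for all data in a neighborhood of $(x_0,B_0)$. By Corollary 4.4(c), its $n+1$ step property fails on a set of positive measure in every neighborhood of $(x^*,J)$.

## 5. A Safeguard that Preserves Finite Termination

Algorithm A needs a safeguard. With a window of length $t>d$ it must eventually end, since the steps from $s_N$ onward lie in the $d$-dimensional null space of $A$. Example 4.6 shows, however, that the usual test on angles can delay the solution of the linear equations.

On a linear row, the projected update never increases the error, however nearly dependent the steps may be. We therefore test each row separately, and move it to Broyden's update if it behaves as a well-initialized linear row cannot. Theorem 5.1 gives local convergence of this method, and Theorem 5.2 gives its behavior on partly linear systems. We write $B^j$ for row $j$ of $B$.

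**Algorithm B**

Let $x_0$, a nonsingular $B_0$, and $t\in\{1,\dots,n\}$ be given. Set $\beta=1/(8\sqrt n\,\|B_0^{-1}\|)$, $\mathcal T=\{1,\dots,n\}$ and $\sigma_1=\dots=\sigma_n=0$. Let $\Lambda$ be an empty list. Stop as soon as an iterate is a zero of $F$. For $i=0,1,2,\dots$:

1. Set $s_i=-B_i^{-1}F(x_i)$ and $x_{i+1}=x_i+s_i$.
2. If $s_i\in\operatorname{span}\Lambda$, call the step *idle* and set $v_i=0$. Otherwise call it *active* and do the following. Delete the oldest member of $\Lambda$ if it has $t$ members. Let $\hat s_i$ be the component of $s_i$ orthogonal to $\Lambda$, set $v_i=\hat s_i/\|\hat s_i\|^2$, and append $s_i$ to $\Lambda$.
3. For each $j\in\mathcal T$, add $f_j(x_{i+1})^2\|v_i\|^2$ to $\sigma_j$ and form the row $R=B_i^j+f_j(x_{i+1})v_i^T$. If
$$Rs_i=f_j(x_{i+1})-f_j(x_i),\qquad \|R-B_0^j\|\le\beta,\qquad \sigma_j\le\beta^2, \tag{5.1}$$
set $B_{i+1}^j=R$. Otherwise remove $j$ from $\mathcal T$.
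4. For each $j\notin\mathcal T$, set $B_{i+1}^j=B_i^j+f_j(x_{i+1})s_i^T/\|s_i\|^2$.

Each iteration evaluates $F$ once and changes $B_i$ by a matrix of rank at most two.

**Theorem 5.1** Let $F:\Omega\to\mathbb R^n$ be differentiable, not necessarily of the form (1.1). Suppose that $F(x^*)=0$, that $J=F'(x^*)$ is nonsingular, and that

$$\|F'(x)-J\|\le K\|x-x^*\|,\qquad x\in\Omega.$$

There are $\varepsilon,\delta>0$ such that, if $\|x_0-x^*\|\le\varepsilon$ and $\|B_0-J\|\le\delta$, then Algorithm B is well defined and either stops at $x^*$ or converges to $x^*$ Q-superlinearly.

**Proof:** Put $\gamma=\|J^{-1}\|$ and $\delta=1/(32\sqrt n\,\gamma)$. Choose $\varepsilon$ so that $2K\varepsilon\le\delta$ and the closed $\varepsilon$-ball about $x^*$ lies in $\Omega$. The least singular value of $B_0$ is within $\delta$ of $1/\gamma$, so $2\delta\le\beta\le5\delta$.

Write $\varepsilon_i=\|x_i-x^*\|$. We show by induction that

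$$\|B_i-J\|\le\frac1{4\gamma},\qquad \varepsilon_{i+1}\le\frac{\varepsilon_i}2. \tag{5.2}$$

The first inequality holds for $i=0$. Whenever it holds, $\|B_i^{-1}\|\le4\gamma/3$, and so

$$\varepsilon_{i+1}\le\frac{4\gamma}3\Big(\frac1{4\gamma}+K\varepsilon_i\Big)\varepsilon_i\le\frac{\varepsilon_i}2.$$

Fix a row $j$ and let $e_i=(B_i^j-J^j)^T$. By the mean value theorem,

$$f_j(x_{i+1})=\omega_i-e_i^Ts_i,\qquad |\omega_i|\le K\varepsilon_i\|s_i\|. \tag{5.3}$$

While $j\in\mathcal T$, the error in row $j$ is at most $\beta+\delta$. After $j$ leaves $\mathcal T$, step 4 gives the usual identity for Broyden's update (cf. [Broyden, Dennis & Moré, 1973]):

$$\|e_{i+1}\|^2=\|e_i\|^2-\frac{(e_i^Ts_i)^2}{\|s_i\|^2}+\frac{\omega_i^2}{\|s_i\|^2}. \tag{5.4}$$

Each such update increases the row error by at most $K\varepsilon_i$. In either case $\|e_{i+1}\|\le\beta+\delta+2K\varepsilon\le7\delta$. Hence $\|B_{i+1}-J\|\le7\sqrt n\,\delta<1/(4\gamma)$, which completes the induction.

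On the $\varepsilon$-ball we have $\|x-x^*\|\le2\gamma\|F(x)\|$, so the algorithm can stop only at $x^*$. Suppose that it does not stop. We claim that $f_j(x_{i+1})/\|s_i\|\to0$ for every $j$.

If $j$ leaves $\mathcal T$, summing (5.4) shows that $e_i^Ts_i/\|s_i\|\to0$, and (5.3) gives the claim. If $j$ never leaves, the first test in (5.1) gives $f_j(x_{i+1})=0$ at idle steps. At active steps $\|v_i\|\ge1/\|s_i\|$. The third test therefore gives $\sum_i f_j(x_{i+1})^2/\|s_i\|^2\le\beta^2$, and the claim follows again.

Since $\|s_i\|\le\frac32\varepsilon_i$, we conclude that $\varepsilon_{i+1}\le2\gamma\|F(x_{i+1})\|=o(\varepsilon_i)$. ∎

**Theorem 5.2** Let the hypotheses of Theorem 5.1 hold, with $\varepsilon$ and $\delta$ as in its proof. Suppose that $m\ge1$ components of $F$ are affine and that $t>d=n-m$.

(a) At most $N(t)$ iterates of Algorithm B, counting $x_0$, fail to satisfy all $m$ linear equations. In particular, a zero of these equations is found within $N(t)$ steps. For $t=n$ this means $n+1$ steps.

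(b) If the run is infinite, then $d\ge1$, and there is a constant $c$, which may depend on the run, such that

$$\|x_{i+2d}-x^*\|\le c\,\|x_i-x^*\|^2\quad\text{for all }i.$$

**Proof:** Number the equations as in (1.1). The matrix $A$ has rank $m$ because $J$ is nonsingular.

We first show that a linear row $j$ never leaves $\mathcal T$. For this row $\omega_i=0$ in (5.3). Suppose inductively that $e_i\perp\Lambda$ at the start of iteration $i$. At an idle step, $f_j(x_{i+1})=0$, so nothing changes and (5.1) holds.

At an active step, $f_j(x_{i+1})=-e_i^T\hat s_i$. The error $e_{i+1}$ of the trial row is then the component of $e_i$ orthogonal to $\hat s_i$, and it is orthogonal to the new list. Moreover

$$\sigma_j=\|e_0\|^2-\|e_{i+1}\|^2\le\delta^2,\qquad \|e_{i+1}-e_0\|\le2\delta\le\beta.$$

The first test in (5.1) holds because $v_i^Ts_i=1$, so all three tests hold.

It follows that (2.2) holds for Algorithm B, that $M_i$ annihilates the current list, and that $r_{i+1}=0$ after every idle step.

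(a) It suffices to show that there are at most $N(t)-1$ active steps. By construction, any $t+1$ or fewer consecutive members of the sequence of active steps are linearly independent.

Suppose all linear residuals from some iterate onward lie in a subspace $G$. The subsequent steps lie in $U=\{s:As\in G\}$. Let $s_i$ be the $t$-th active step among them. Then $G'=M_{i+1}U$ has dimension at most $\dim G+d-t$. As in (3.3), $r_{q+1}\in G'$ for all $q\ge i+1$. Thus after $t+1$ active steps, the current and all later residuals lie in a space of dimension at most $\dim G-(t-d)$.

Let $\kappa=\lceil m/(t-d)\rceil$ and start with $G=\mathbb R^m$. After $(\kappa-1)(t+1)$ active steps, if there are that many, all further steps lie in a space of dimension at most

$$\mu=m-(\kappa-1)(t-d)+d\le t.$$

By independence, at most $\mu$ of them are active. The total is at most $(\kappa-1)(t+1)+\mu=N(t)-1$.

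(b) We reduce to Broyden's method in fewer variables, as in [Mannel, 2021b], and then compare with the linearized problem, as in [Gay, 1979].

For all large $i$ the steps are idle and $\mathcal T$ is fixed. The rows in $\mathcal T$ are then constant, and $f_j(x_i)=0$ for $j\in\mathcal T$. So the steps lie in the null space $V$ of these rows, whose dimension $d'=n-|\mathcal T|$ satisfies $1\le d'\le d$. Summing the steps gives $x_i-x^*\in V$.

Let the columns of $W$ be an orthonormal basis of $V$, and write $x_i=x^*+Wz_i$. Let $\Phi(z)$ and $E_i$ consist of the rows of $F(x^*+Wz)$ and of $B_iW$ that are not in $\mathcal T$. For large $i$, $(z_i,E_i)$ is a run of Broyden's method on $\Phi$. The other rows of $B_iW$ vanish, so (5.2) gives $\|E_i^{-1}\|\le4\gamma/3$. It also gives $\|E_i-\Phi'(0)\|\le1/(4\gamma)$. Hence $\Phi'(0)$ is nonsingular.

Fix a large $i$, put $\eta=\varepsilon_i^2$, and suppose that $\varepsilon_{i+2d'}>\lambda\eta$. Let $(\bar z_k,\bar E_k)$, for $k\ge i$, be Broyden's method applied to $z\mapsto\Phi'(0)z$ from $(z_i,E_i)$. We claim that if $\lambda$ is large enough, this run exists for $i\le k\le i+2d'$ and

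$$\|\bar z_k-z_k\|=O(\eta),\qquad \|\bar E_k-E_k\|=O(\eta/\varepsilon_k), \tag{5.5}$$

with constants independent of $i$ and $\lambda$.

This is trivial for $k=i$. Assume it for some $k<i+2d'$. Since $\eta/\varepsilon_k<1/\lambda$, we have $\|\bar E_k^{-1}\|\le2\gamma$ for large $\lambda$. The two residuals are $O(\varepsilon_k)$ and differ by $O(\eta)$, because $\varepsilon_k^2\le\eta$. So the two steps differ by $O(\eta)$, as do the new points and the new residuals.

The true step has length at least $\varepsilon_k/2$. For large $\lambda$ the comparison step therefore has length at least $\varepsilon_k/4$, and the two vectors $s/\|s\|^2$ differ by $O(\eta/\varepsilon_k^2)$. The two matrix updates then differ by $O(\eta/\varepsilon_k)$. Since $\varepsilon_{k+1}\le\varepsilon_k$, this proves (5.5) for $k+1$.

Corollary 3.2, applied to $d'$ linear equations with a window of length one, gives $\bar z_{i+2d'}=0$. By (5.5), $\varepsilon_{i+2d'}=O(\eta)$, which is a contradiction for large $\lambda$. Hence there is a $\lambda$ with $\varepsilon_{i+2d}\le\varepsilon_{i+2d'}\le\lambda\varepsilon_i^2$ for all large $i$. Enlarging the constant covers the finitely many other indices. ∎

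Thus Algorithm B attains Mannel's $2d$-step quadratic rate, and with it R-order at least $2^{1/(2d)}$, without knowing the linear rows and without exact initialization. Unlike Algorithm A, it is guaranteed to exploit only those linear equations that are components of $F$.

## 6. Summary and Conclusions

With unit steps, projected updates solve the linear part of (1.1) by the index given by recurrence (2.3), if the run lasts that long. Under (H1), this index is exact for almost all starting data whose iterates remain in $\Omega$. A moving window therefore needs $d+1$ secant equations, however many linear equations there are. For restart schedules, each restart adds at most $d+1$ to the bound $n+1$. A row-by-row safeguard combines the window bound with local Q-superlinear convergence.

The converse concerns almost every $B_0$. It says nothing about special choices, such as one whose linear rows are already exact. Our schedules discard the oldest secant equations first, and we have not treated other selection rules or damped steps. Algorithm B uses exact tests for linear dependence and for the secant equation. A floating-point version would need tolerances, and we report no computational experiments.

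## 7. References

Broyden, C.G. (1965), "A Class of Methods for Solving Nonlinear Simultaneous Equations," *Math. Comput.* 19, pp. 577–593.

Broyden, C.G.; Dennis, J.E.; & Moré, J.J. (1973), "On the Local and Superlinear Convergence of Quasi-Newton Methods," *J. Inst. Math. Appl.* 12, pp. 223–245.

Burdakov, O.P. (1983), "Stable Versions of the Secants Method for Solving Systems of Equations," *USSR Comput. Math. Math. Phys.* 23(5), pp. 1–10.

Burdakov, O.; & Kamandi, A. (2018), "Multipoint Secant and Interpolation Methods with Nonmonotone Line Search for Solving Systems of Nonlinear Equations," *Appl. Math. Comput.* 338; arXiv:1712.01142.

Gay, D.M. (1979), "Some Convergence Properties of Broyden's Method," *SIAM J. Numer. Anal.* 16, pp. 623–630.

Gay, D.M.; & Schnabel, R.B. (1977), "Solving Systems of Nonlinear Equations by Broyden's Method with Projected Updates," NBER Working Paper No. 169. Also in *Nonlinear Programming 3*, Academic Press, 1978, pp. 245–281.

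Mannel, F. (2021a), "Convergence Properties of the Broyden-like Method for Mixed Linear–Nonlinear Systems of Equations," *Numer. Algorithms* 88.

Mannel, F. (2021b), "On the Order of Convergence of Broyden's Method," *Calcolo* 58.

Martínez, J.M. (1978), "On the Order of Convergence of Broyden-Gay-Schnabel's Method," *Comment. Math. Univ. Carolinae* 19, pp. 107–118.

O'Leary, D.P. (1995), "Why Broyden's Nonsymmetric Method Terminates on Linear Equations," *SIAM J. Optim.* 5, pp. 231–235.

Sonneveld, P.; & van Gijzen, M.B. (2008), "IDR(s): A Family of Simple and Fast Algorithms for Solving Large Nonsymmetric Systems of Linear Equations," *SIAM J. Sci. Comput.* 31, pp. 1035–1062.
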